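# Inherent Robustness of Almost Every Clustered Gaussian Kernel Predictor under Piecewise Affine and Finite-Set Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor built from clustering and kernel regression jumps at the cluster interfaces. A discontinuous system can be exponentially stable and still lose convergence under arbitrarily small disturbances. We prove that, for two classes of controllers, this failure occurs only on a null set of Gaussian kernel weights. The cluster centers are arbitrary. The data sites must be in general position, and each cluster must hold an explicit number of them that is independent of the horizon.

For almost every choice of weights, every piecewise affine feedback with rational coefficients that stabilizes the predictor in the $\mathcal{KL}$ sense also gives regional input-to-state stability for small errors, with the same transient bound. The feedback may be discontinuous. A related result holds for untightened economic model predictive control with rational polynomial data and finitely many rational affine laws. No bound on the Lipschitz constants is imposed. The proofs rest on a transversality theorem for predictions of unlimited length, obtained from Ax's work on Schanuel's conjecture. The tolerated error is positive but is not quantified. An example shows that the predictive control result fails for a continuum of inputs.

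**Keywords:** Discontinuous systems · Predictive control · Learning control · Kernel regression · Input-to-state stability

## 1 Introduction

Learning-based Model Predictive Control (MPC) treats the error of a learned predictor as a disturbance, so its guarantees depend on Input-to-State Stability (ISS). Xiong, He and Du [1] obtain a fast predictor by dividing the data with $K$-means and fitting Gaussian kernels in each cluster. They note that the resulting discontinuities have measure zero, and they allow ties on the interfaces to be broken arbitrarily. To prove ISS of their Learning Economic MPC (LEMPC), they follow Lazar and Heemels [2] and remove a strip around every interface from the constraint set. These strips widen exponentially along the horizon when a local Lipschitz constant exceeds one.

For continuous closed loops, asymptotic stability already implies ISS for small disturbances [3], and inherent robustness results exist for MPC with continuous models [4]. For discontinuous loops the implication is false. Grimm et al. [5] gave MPC laws with no robustness, and Lazar, Heemels and Teel [6] gave exponentially stable piecewise affine systems with the same defect. Measure zero is no protection, because the dynamics can carry the state back to an interface again and again. The question raised by [1] is whether this defect actually occurs in models learned from noisy data.

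The closest genericity results assume contraction or expansion. Nogueira, Pires and Rosales [7], Gaivão and Pires [8], and Jain and Liverani [9] showed that typical piecewise contractions in several classes are asymptotically periodic. Buzzi [10] and Cowieson [11] controlled repeated encounters with the discontinuities of generic expanding maps. A learned closed loop need not be contracting, expanding or injective. Moreover, it has only finitely many weights, so it cannot be perturbed independently at each point of a long trajectory.

This paper overcomes that obstacle with functional transcendence. The main contributions are as follows.

1) For sufficiently many generic sites and almost every choice of weights, predictions of any length that do not repeat an evaluation satisfy at most $n$ independent polynomial conditions from a fixed countable family. Here $n$ is the state dimension (Theorem 1).

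2) For such predictors under rational piecewise affine feedback, every slightly disturbed trajectory is shadowed on finite horizons by an undisturbed one with the same switching sequence. Hence $\mathcal{KL}$ stability implies regional ISS for small errors (Theorems 2 and 3). The same holds for almost every piecewise affine system on any fixed polyhedral partition (Theorem 4).

3) Untightened economic MPC with rational polynomial data and finitely many rational affine laws is also inherently robust. The hypothesis is that its nominal loop converges to a stable equilibrium or cycle on a strictly invariant open set (Theorem 5).

The differential-algebraic tool is due to Ax [12]; see also Rosenlicht [13] and Kirby [14]. Theorem 1 is in the spirit of Zilber's generic functions [15]. The new step is the treatment of the multiplicative relations among Gaussians along a trajectory.

Section 2 states the problem and two known tools. Section 3 proves the transversality theorem, and Section 4 gives the stability analysis. Section 5 contains examples, and Section 6 concludes.

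***Notation:*** $\|x\|$ is the Euclidean norm and $\|x\|_{\mathcal A}$ is the distance to a compact set $\mathcal A$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. "Analytic" means real analytic, and "almost every" refers to Lebesgue measure. A *rational law* is an affine map $\mathbb R^n\to\mathbb R^m$ with rational coefficients.

## 2 Problem description and preliminary

Consider the unknown plant $x_{k+1}=f(x_k,u_k)+\delta_k$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w=(x,u)$. As in [1], cluster $j\in\{1,\dots,K\}$ has a center $z_j$, sites $c_{j1},\dots,c_{jM_j}\in\mathbb R^{n+m}$, and a local model

$$f_j(w)=\sum_{i=1}^{M_j}\omega_{ji}\,\phi_{ji}(w),\qquad \phi_{ji}(w)=\exp\big(-\|w-c_{ji}\|^2/2l^2\big). \tag{1}$$

The weights are $\omega_{ji}\in\mathbb R^n$, and the width $l>0$ is fixed. The predictor is $\hat f(w)=f_j(w)$, where $z_j$ is the center nearest to $w$ and ties go to the smallest index. Let $\mathbb K$ be the countable field generated by the coordinates of the centers.

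For a feedback $\kappa$, put $\Phi(x)=\hat f(x,\kappa(x))$. The actual closed loop is

$$x_{k+1}=\Phi(x_k)+e_k, \tag{2}$$

where $e_k$ is the sum of the learning error and the disturbance. A *$\mu$-trajectory* is a solution with $\|e_k\|\le\mu$ for all $k$. It is *nominal* if $\mu=0$.

**Definition 1.** The loop (2) is ISS on $X_0$ with respect to $\mathcal A$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $\mu_0>0$ such that every $\mu$-trajectory from $X_0$ with $\mu\le\mu_0$ satisfies

$$\|x_k\|_{\mathcal A}\le\beta(\|x_0\|_{\mathcal A},k)+\gamma(\mu),\qquad k\ge0. \tag{3}$$

A *limit trajectory* is a sequence for which each $(x_k,x_{k+1})$ lies in the closure of the graph of $\Phi$. On finite horizons, these are exactly the limits of $\mu$-trajectories as $\mu\to0$. The next lemma is standard; compare [3].

**Lemma 1.** Let $\Phi$ be locally bounded and let $X_0$ be a compact neighborhood of $\mathcal A$. If all limit trajectories from $X_0$ satisfy $\|x_k\|_{\mathcal A}\le\beta(\|x_0\|_{\mathcal A},k)$, then (3) holds on $X_0$ with this $\beta$.

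**Proof.** Given $\varepsilon>0$, choose $0<\eta<\varepsilon/2$ so that $\beta(2\eta,0)\le\varepsilon/2$ and $X_0$ contains the closed $2\eta$-neighborhood of $\mathcal A$. Choose $T\ge1$ with $\beta(\|x\|_{\mathcal A},T)\le\eta$ on $X_0$.

By compactness, for small $\mu$ every $\mu$-trajectory from $X_0$ satisfies $\|x_k\|_{\mathcal A}\le\beta(\|x_0\|_{\mathcal A},k)+\eta$ for $k\le T$. Thus each block of $T$ steps ends within $2\eta$ of $\mathcal A$, and every block after the first stays within $\varepsilon$. The largest excess over $\beta$ is therefore a nondecreasing function of $\mu$ that tends to zero. Near zero it is bounded by a $\mathcal K$-function. □

Let $O$ be an open ball with coordinates $\theta_i$, and let $\mathbb F$ be the fraction field of the analytic functions on $O$. A *derivation* is an $\mathbb R$-linear map $D:\mathbb F\to\mathbb F$ obeying the product rule. It obeys the chain rule for polynomials, but need not obey it for exponentials.

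**Lemma 2 (after Ax [12]).** Let $q_1,\dots,q_r$ be analytic on $O$ and linearly independent over $\mathbb Q$ modulo constants. For any $a_i,b_s\in\mathbb F$, there is a derivation with

$$D\theta_i=a_i,\qquad De^{q_s}=e^{q_s}(Dq_s+b_s).$$

**Proof.** Derivations are the $\mathbb F$-linear functionals on the space $\Omega_{\mathbb F/\mathbb R}$ of Kähler differentials. It suffices to show that the $d\theta_i$ and the forms $\eta_s=e^{-q_s}de^{q_s}-dq_s$ are independent.

The usual partial derivatives $\partial_i$ annihilate each $\eta_s$, so a linear relation cannot involve any $d\theta_i$. Take a shortest relation $\sum_s\alpha_s\eta_s=0$, with one coefficient equal to one. The Lie derivative $g\,dh\mapsto(\partial_ig)\,dh+g\,d(\partial_ih)$ sends each $\eta_s$ to zero. Hence $\sum_s(\partial_i\alpha_s)\eta_s=0$, and minimality makes every $\alpha_s$ a real constant.

Write $\alpha_s=\sum_t\gamma_tn_{ts}$, with integers $n_{ts}$ and $\mathbb Q$-independent reals $\gamma_t$. The relation becomes $\sum_t\gamma_t\,dU_t/U_t+dV=0$, where $U_t=\exp(\sum_sn_{ts}q_s)$ and $V\in\mathbb F$. By [13, Proposition 4], such an identity with $\mathbb Q$-independent constant coefficients forces every $U_t$ to be algebraic over the base field. Thus every $U_t$ is constant, which contradicts the independence of the $q_s$. □

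We also use two facts. First, an analytic subset of an open set is a countable union of analytic submanifolds [16]. Second, if a nonzero analytic function on a Euclidean space vanishes at a point, then some partial derivative of it, possibly of order zero, vanishes there with nonzero gradient. We call this *passing to a regular zero*.

## 3 Properties of predictors

### 3.1 Data sites

Fix an integer $B\ge1$, which will bound the number of predictions made from one state. Put

$$Z=2B(n+m+1),\qquad b=2(n+1)(B+1),\qquad M(B)=(n+1)b+Z. \tag{4}$$

For the dimensions of the reactor in [1], $n=3$ and $m=1$, this gives $M(1)=74$.

**Assumption 1.**

- (a) Every cluster has at least $M(B)$ sites.
- (b) The coordinates of all sites are algebraically independent over $\mathbb Q$.
- (c) No nontrivial linear combination of at most $2B$ Gaussians of width $l$, centered at distinct points, vanishes at more than $Z$ sites.

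**Lemma 3.** Almost every collection of sites satisfies (b) and (c).

**Proof.** Condition (b) excludes countably many hypersurfaces. For (c), the combinations have at most $Z$ real parameters, and none of them is identically zero. Suppose one vanishes at $Z+1$ sites, and pass to a regular zero at each. For each of the countably many choices of derivatives, we obtain a submanifold of codimension $Z+1$ in the product of the parameter space and the site space. Its projection to the site space is null. □

### 3.2 Transversality of predictions

A *scheme* of length $T$ assigns to each $t\in\{1,\dots,T\}$ a parent $s(t)\in\{0,\dots,t-1\}$, a cluster $j_t$ and a rational law $\kappa_t$. Each index may be a parent at most $B$ times. From $x_0$, the scheme produces

$$w_t=\big(x_{s(t)},\kappa_t(x_{s(t)})\big),\qquad x_t=f_{j_t}(w_t). \tag{5}$$

The scheme is *simple at $x_0$* if the pairs $(j_t,w_t)$ are distinct. Trajectories and MPC prediction trees are both schemes. The cluster $j_t$ need not be the nearest one.

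**Definition 2.** The predictor is *$B$-generic* if the following holds for every scheme and every $x_0$ at which it is simple. Let $Q_1,\dots,Q_r$ be polynomials over $\mathbb K$ that vanish at $(x_0,\dots,x_T)$ and have independent gradients there. Then the functions of $x_0$ obtained by substituting (5) into $Q_1,\dots,Q_r$ have independent gradients at $x_0$. In particular, $r\le n$.

**Theorem 1.** Under Assumption 1 and for any centers, the predictor is $B$-generic for almost every choice of weights.

**Proof.** *Step 1: an analytic family of violations.* There are countably many schemes and lists of polynomials, so fix one of each. The violating pairs $(\omega,x_0)$ form an analytic subset of an open set.

Suppose its projection to the weights is not null. By Sard's theorem, the projection is a submersion at some point of one of its countably many submanifolds. Hence there are a ball $O$ of weights and an analytic map $x_0(\omega)$ giving a violation for every $\omega\in O$. From now on, $x_t$ and $w_t$ are functions on $O$, and $\mathbb F$ is the field of Lemma 2.

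Let $J_t$ be the Jacobian of $x\mapsto f_{j_t}(x,\kappa_t(x))$ at $x_{s(t)}$. For $0\le\tau\le T$, define two subspaces of $\mathbb F^{n(\tau+1)}$:

- $\mathcal H_\tau$ consists of the $\xi$ with $\xi_t=J_t\xi_{s(t)}$ for $1\le t\le\tau$. It has dimension $n$.
- $\mathcal N_\tau$ is spanned by the gradients $\nabla Q(x_0,\dots,x_\tau)$ of all *real* polynomials $Q$ with $Q(x_0,\dots,x_\tau)\equiv0$ on $O$.

We prove by induction that

$$\mathcal N_\tau\cap\mathcal H_\tau^\perp=\{0\}. \tag{6}$$

The violation supplies a nonzero element of this intersection for $\tau=T$, so (6) proves the theorem.

The case $\tau=0$ is clear. Assume (6) for $\tau-1$. Then

$$\dim\mathcal N_{\tau-1}\le n. \tag{7}$$

Suppose that $0\ne\lambda\in\mathcal N_\tau\cap\mathcal H_\tau^\perp$. Orthogonality to $\mathcal H_\tau$ means that

$$\lambda\cdot\xi=\sum_{t=1}^\tau p_t\cdot(\xi_t-J_t\xi_{s(t)})$$

for some $p_t\in\mathbb F^n$, not all zero.

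*Step 2: two identities.* Put $q_{ti}=-\|w_t-c_{j_ti}\|^2/2l^2$ and $E_{ti}=e^{q_{ti}}$. Since $\lambda\in\mathcal N_\tau$, every derivation satisfies $\lambda\cdot(Dx_0,\dots,Dx_\tau)=0$. By (1) and (5), this reads

$$\sum_{t,i}E_{ti}\;p_t\cdot\Big[D\omega_{j_ti}+\omega_{j_ti}\Big(\frac{DE_{ti}}{E_{ti}}-Dq_{ti}\Big)\Big]=0. \tag{8}$$

Let $\mathcal R$ be the space of rational arrays $v=(v_{ti})$ for which $\sum v_{ti}q_{ti}$ is constant. The expression $e^{-q}De^q-Dq$ is $\mathbb Q$-linear in $q$ and vanishes on constants.

Apply Lemma 2 to a basis of the $q_{ti}$ modulo constants. We may then choose the $D\omega_{ji}$ freely and, independently, make the array in parentheses in (8) equal to any element of $\mathcal R^\perp$. Therefore

$$\sum_{t:\,j_t=j}p_tE_{ti}=0\quad\text{for all }j,i, \tag{9}$$

$$\big((p_t\cdot\omega_{j_ti})E_{ti}\big)_{t,i}\in\operatorname{span}_{\mathbb F}\mathcal R. \tag{10}$$

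*Step 3: two parents are active.* Call an index *active* if it equals $s(t)$ for some $t$ with $p_t\ne0$. Suppose only one index is active. Evaluate (9) at a point of $O$ where the nonzero $p_t$ are defined and nonzero. By simplicity, a nontrivial combination of at most $B$ distinct Gaussians then vanishes at every site of some cluster. This contradicts Assumption 1(a) and (c).

So there are two active indices $s_1\ne s_2$. Put $\Gamma_a=\{t\le\tau:s(t)=s_a\}$ for $a=1,2$, and $\Gamma=\Gamma_1\cup\Gamma_2$. Then $|\Gamma|\le2B$. Let $\mathcal R'$ be the projection of $\mathcal R$ onto the rows $t\in\Gamma$. Let $\mathcal R''\subset\mathcal R'$ consist of the arrays whose row sums all vanish.

*Step 4: an upper bound on a rank.* Let $P_t$ be the Jacobian of $x\mapsto(x,\kappa_t(x))$. It is a rational matrix, and $P_t^{\mathsf T}(y,0)=y$ for $y\in\mathbb R^n$. For any collection $c'$ of sites, define

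$$\rho_{c'}(v)=\Big(\sum_{t\in\Gamma_a}\sum_iv_{ti}P_t^{\mathsf T}c'_{j_ti}\Big)_{a=1,2}\in\mathbb R^{2n}.$$

Each $v\in\mathcal R$ gives a real polynomial identity in $x_0,\dots,x_{\tau-1}$. The $s_a$-block of its gradient is

$$l^{-2}\sum_{t\in\Gamma_a}\sum_iv_{ti}P_t^{\mathsf T}(c_{j_ti}-w_t).$$

If the projection of $v$ lies in $\mathcal R''$, the terms in $w_t$ cancel. By (7), $\rho_c$ therefore has rank at most $n$ on $\mathcal R''$.

In a rational basis of $\mathcal R''$, the minors of order $n+1$ are rational polynomials in the sites. By Assumption 1(b), they vanish identically. Thus

$$\dim\rho_{c'}(\operatorname{span}_{\mathbb R}\mathcal R'')\le n\quad\text{for every collection }c'. \tag{11}$$

*Step 5: many weights produce relations.* Take arbitrary real vectors $\bar p=(\bar p_t)_{t\in\Gamma}$ and real values $\bar x$ of the two parent states. Let $\bar w_t$ be the corresponding arguments in (5). Let $S(\bar p,\bar x)$ be the linear space of weights $\omega$ for which

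$$\big((\bar p_t\cdot\omega_{j_ti})\,\phi_{j_ti}(\bar w_t)\big)_{t\in\Gamma,\,i} \tag{12}$$

lies in $\operatorname{span}_{\mathbb R}\mathcal R'$. This space is the kernel of a matrix that depends analytically on at most $n_0=2n(B+1)$ parameters.

The union of those kernels whose codimension exceeds $n_0$ is null. Indeed, each choice of $n_0+1$ independent rows defines a submanifold of triples $(\bar p,\bar x,\omega)$ whose dimension is less than the number of scalar weights.

By (10), almost every $\omega\in O$ lies in the kernel given by its own values of $p_t$, $x_{s_1}$ and $x_{s_2}$. We can therefore fix $(\bar p,\bar x)$ such that:

- $S(\bar p,\bar x)$ has codimension at most $n_0$;
- each $\Gamma_a$ contains an index $t_a$ with $\bar p_{t_a}\ne0$;
- the pairs $(j_t,\bar w_t)$, $t\in\Gamma$, are distinct.

The weights for which (12) lies in $\operatorname{span}_{\mathbb R}\mathcal R''$ then form a space $S''$ of codimension at most $n_0+2B<b$.

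*Step 6: a contradiction with (11).* Choose $e\in\mathbb R^n$ with $\bar p_{t_a}\cdot e\ne0$ for $a=1,2$. For a site index $\iota=(j,i)$, put

$$h_a(\iota)=\sum_{t\in\Gamma_a,\ j_t=j}(\bar p_t\cdot e)\,\phi_{ji}(\bar w_t).$$

Any set $I$ of $b$ site indices supports a nonzero element of $S''$ of the form $\omega_\iota=\alpha_\iota e$. Scale it so that $\alpha_\iota=1$ at some $\iota\in I$, called the *pivot* of $I$.

By Assumption 1(c), $h_1$ vanishes at no more than $Z$ sites of cluster $j_{t_1}$. Choose disjoint sets $I_1,\dots,I_n$ of size $b$ among the remaining sites of that cluster, with pivots $\iota_1,\dots,\iota_n$.

On cluster $j_{t_2}$, the function $h_1(\iota_1)h_2-h_2(\iota_1)h_1$ is a nontrivial combination of at most $2B$ distinct Gaussians. By (4), there is a further disjoint set $I_0$ of size $b$ on which it has no zero. Let $\iota_0$ be its pivot.

Let $y_1,\dots,y_n$ be the standard basis of $\mathbb R^n$, and put $y_0=y_1$. Define $c'_{\iota_r}=(y_r,0)$ for $0\le r\le n$, and set all other $c'_\iota$ to zero. The array (12) associated with $I_r$ lies in $\operatorname{span}_{\mathbb R}\mathcal R''$, and $\rho_{c'}$ maps it to

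$$\big(h_1(\iota_r)\,y_r,\ h_2(\iota_r)\,y_r\big).$$

Here $h_1(\iota_r)\ne0$ for $r\ge1$, and the pairs $(h_1,h_2)$ at $\iota_0$ and $\iota_1$ are independent. These $n+1$ vectors are therefore independent, which contradicts (11). This proves (6). □

**Remark 1.** Ordinary differentiation in the weights gives only (9). That identity has nonzero solutions as soon as a trajectory visits a cluster more often than the cluster has kernels. Identity (10) is what makes $M(B)$ independent of $T$.

### 3.3 Predictors learned from data

**Corollary 1.** Suppose the input and output data have a joint density. Suppose the centers and assignments are measurable functions of the inputs and an independent seed, as in $K$-means. Let each cluster be fitted by kernel interpolation, or by kernel ridge regression with a fixed parameter. Then, almost surely on the event that every cluster has at least $M(B)$ points, the predictor is $B$-generic.

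**Proof.** Lemma 3 applies to the inputs. Condition on the inputs and the seed. Gaussian Gram matrices at distinct sites are positive definite, so the weights are an invertible linear function of the outputs. They therefore have a density, and Theorem 1 applies. □

For other training rules, including the constrained program in [1], the same conclusion holds after adding an arbitrarily small independent perturbation with a density to the weights.

## 4 Stability analysis

### 4.1 Piecewise affine feedback

A *rational piecewise affine feedback* selects one of finitely many rational laws $\kappa_a$ according to the signs, in $\{-,0,+\}$, of finitely many rational affine functions of $x$. It need not be continuous. Lookup tables, saturated linear laws and explicit MPC laws for linear models have this form when stored in finite precision. The feedback may be designed *after* the predictor is learned, because Definition 2 covers all rational laws at once.

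The comparisons $\|(x,\kappa_a(x))-z_j\|^2-\|(x,\kappa_a(x))-z_{j'}\|^2$ are affine in $x$ with coefficients in $\mathbb K$. Call these and the switching functions of the feedback *tests*, discarding the constant ones. Let $\Sigma$ be the union of their zero sets. The signs of the tests at $x$ determine its *mode*, that is, the analytic map $f_j(\cdot,\kappa_a(\cdot))$ applied at $x$.

Every limit trajectory can be written as $x_{t+1}=F_t(x_t)$, where each $F_t$ is one of these maps and equals the mode of $x_t$ whenever $x_t\notin\Sigma$. Fix such a representation and a horizon $T$. Put $\xi_t=F_{t-1}\circ\dots\circ F_0$, with $\xi_0$ the identity. At each $t<T$, select a maximal set of tests that vanish at $x_t$ and have independent gradients. Let $\Psi(y)$ list the values of the selected tests at the respective points $\xi_t(y)$.

**Lemma 4.** If the predictor is $1$-generic, then $\Psi$ is a submersion at $x_0$.

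**Proof.** If $x_0,\dots,x_{T-1}$ are distinct, this follows directly from Definition 2.

Otherwise, let $x_\tau=x_s$ with $s<\tau$ be the first repetition. The scheme of length $\tau$ is simple. If a test vanished before time $\tau$, it and the equations $x_\tau=x_s$ would give $n+1$ polynomials with independent gradients, which is impossible. So the trajectory is nominal, is eventually periodic and never meets $\Sigma$. Then $\Psi$ has no components. □

**Theorem 2.** Consider a $1$-generic predictor and any rational piecewise affine feedback.

(i) Every limit trajectory meets $\Sigma$ at most $n$ times.

(ii) For every compact $X_0$ and every $T$, there are $C,\mu_0>0$ with the following property. For $\mu\le\mu_0$, every $\mu$-trajectory of length $T$ from $X_0$ stays within $C\mu$ of a nominal trajectory with the same sequence of modes.

**Proof.** A submersion on $\mathbb R^n$ has at most $n$ components, which gives (i).

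If (ii) fails, there are $\mu_\nu$-trajectories $x^\nu$, with $0<\mu_\nu\to0$, that have no such nominal trajectory within distance $\nu\mu_\nu$. Pass to a subsequence with common modes $F_t$ that converges to a limit trajectory $x$. Since the $F_t$ are smooth, $\|\xi_t(x_0^\nu)-x_t^\nu\|=O(\mu_\nu)$.

Let $v^\nu$ list the values of the selected tests at the points $x_t^\nu$. Then $\|\Psi(x_0^\nu)-v^\nu\|=O(\mu_\nu)$. By Lemma 4 and the implicit function theorem, there are $y^\nu$ with

$$\Psi(y^\nu)=v^\nu,\qquad\|y^\nu-x_0^\nu\|=O(\mu_\nu).$$

Every test vanishing at $x_t$ is a linear combination of the selected ones, so it has equal values at $\xi_t(y^\nu)$ and $x_t^\nu$. Every other test has equal signs at these points for large $\nu$. Thus $\xi_t(y^\nu)$ is a nominal trajectory with the same modes at distance $O(\mu_\nu)$, a contradiction. □

**Theorem 3.** Consider a $1$-generic predictor and any rational piecewise affine feedback. Suppose that, for some $\beta\in\mathcal{KL}$ and some open set $X$ containing a compact set $\mathcal A$,

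$$\|\Phi^k(x)\|_{\mathcal A}\le\beta(\|x\|_{\mathcal A},k),\qquad x\in X,\ k\ge0. \tag{13}$$

Then (3) holds on every compact $X_0\subset X$ with the same $\beta$. If $\beta(s,k)=c\varrho^ks$ with $0<\varrho<1$, then (3) also holds with a linear gain and a possibly larger exponential transient bound.

**Proof.** Enlarge $X_0$ inside $X$ so that it contains the closed $r$-neighborhood of $\mathcal A$ for some $r>0$. Apply Theorem 2(ii) on a compact neighborhood of $X_0$. It shows that every finite limit trajectory from $X_0$ is a limit of nominal trajectories from $X$. Hence limit trajectories obey the bound in (13), and Lemma 1 applies.

In the exponential case, choose $T$ so that $c\varrho^T\le1/2$ and $c\varrho^T\|x\|_{\mathcal A}\le r/2$ on $X_0$. For small $\mu$, Theorem 2(ii) gives

$$\|x_k\|_{\mathcal A}\le c\varrho^k(\|x_0\|_{\mathcal A}+C\mu)+C\mu,\qquad k\le T.$$

Each block of $T$ steps therefore ends in $X_0$, and $\|x_{(i+1)T}\|_{\mathcal A}\le\frac12\|x_{iT}\|_{\mathcal A}+2C\mu$. Iterating gives the claim. □

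### 4.2 Piecewise affine systems

An elementary argument gives the same conclusions for the class in which the counterexamples of [6] lie.

**Theorem 4.** Fix finitely many nonconstant real affine tests whose signs select a mode $a$, and let $\Phi(x)=A_ax+b_a$. For almost every $(A_a,b_a)_a$, the conclusions of Theorem 2 hold, and (13) implies the conclusions of Theorem 3.

**Proof.** Only Lemma 4 needs a new proof. Fix a finite mode sequence and times $t_1<\dots<t_q$. At each $t_i$, fix a space $V_i$ spanned by tests with independent gradients, so that $1\notin V_i$. There are countably many such choices. Put $r=\sum_i\dim V_i$, and pull each $V_i$ back by $\xi_{t_i}$. It suffices to prove two statements for almost all parameters:

- If $r\le n$, the pulled-back basis functions have independent gradients.
- If $r=n+1$, they span all affine functions and hence have no common zero.

The second statement also rules out $r>n+1$. Each statement requires a polynomial in the parameters to be nonzero, so one example suffices.

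Choose generic affine coordinates $y_1,\dots,y_n$, and put $y_0=1$. Let all modes equal the map that multiplies $y_s$ by $\sigma^s$. Pulling back through $t$ steps multiplies the coefficient of $y_s$ by $\sigma^{st}$. Consider the determinant of the coefficients in columns $1,\dots,r$ in the first case, and in columns $0,\dots,n$ in the second.

Expand it by the blocks $V_i$. The highest power of $\sigma$ occurs in exactly one term, which assigns consecutive increasing groups of columns to $V_1,\dots,V_q$. Its coefficient is, up to sign, a product of minors. The minor for $V_i$ is nonzero when $V_i$ is complementary to the span of all $y_s$ not assigned to it. Since $1\notin V_i$, this holds for generic coordinates. So the determinant is nonzero for large $\sigma$. □

### 4.3 LEMPC without constraint tightening

Let $\kappa_1,\dots,\kappa_{B-1}$ be distinct rational laws. Examples are constant inputs, or a terminal law with finitely many corrections. At state $x$, the controller chooses a *plan* $(a_0,\dots,a_{N-1})$ by solving

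$$\begin{aligned}\min\ &\sum_{i=0}^{N-1}L_e(y_i,u_i)+E(y_N)\\ \text{s.t. }&y_0=x,\quad u_i=\kappa_{a_i}(y_i),\quad y_{i+1}=\hat f(y_i,u_i),\\ &(y_i,u_i)\in\mathcal Z,\quad y_N\in X_f.\end{aligned} \tag{14}$$

It applies the first input of the lexicographically first optimal plan. It applies $\kappa_1(x)$ instead if (14) is infeasible, or if $x$ lies in a prescribed local region $X_d$, which may be empty. Neither the strips nor the contraction constraint of [1] is imposed.

**Assumption 2.** The costs $L_e$ and $E$ are polynomials with rational coefficients, and $E$ is nonconstant. The sets $\mathcal Z$, $X_f$ and $X_d$ are defined by finitely many polynomial inequalities with rational coefficients.

The *state tests* are the following polynomials in one state $y$, omitting those that are identically zero:

- the cluster comparisons and the constraints of $\mathcal Z$ at each $(y,\kappa_a(y))$;
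- the constraints of $X_f$ and $X_d$;
- the components of $\kappa_a(y)-\kappa_{a'}(y)$.

Call $x$ *regular* if no state test vanishes at any state $y_i$ of any plan, and distinct plans have distinct costs. Near a regular state all decisions are constant, so $\Phi$ is analytic there.

**Lemma 5.** Let the predictor be $B$-generic and let Assumption 2 hold. Along any limit trajectory, $x_t$ is regular for all but finitely many $t$. If the trajectory repeats a state, all its states are regular.

**Proof.** Regard an evaluation $(j,w)$, with $w=(y,\kappa_a(y))$, as an edge from $y$ to $f_j(w)$. Call the edge nominal if $j$ is the cluster of $w$.

Take the edges of the trajectory up to its first repetition, or all of them if there is none. Let $G$ be the graph reachable from $x_0$ through these edges and nominal edges. Its vertices are distinct points, and its out-degrees are at most $B$. Choose a spanning tree directed away from $x_0$ that contains the nonrepeating part of the trajectory. Call the other edges *extra*.

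A finite rooted subtree together with extra edges between its vertices defines a simple scheme. Each extra edge contributes $n$ independent equations, which identify its output with an existing vertex. Passing to regular zeros, Definition 2 gives:

- (A) There is at most one extra edge.
- (B) If there is an extra edge, no nonzero polynomial over $\mathbb K$ vanishes at a tuple of distinct vertices.
- (C) There are no $n+1$ disjoint tuples of distinct vertices, each of which is a zero of a nonzero polynomial over $\mathbb K$.

*Case 1: the first repetition is $x_\tau=x_s$, with $s<\tau$.* The edge from $x_{\tau-1}$ to $x_s$ is then the extra edge. By (B), no state test vanishes in $G$. So two distinct plans from $x_t$, $t<\tau$, give distinct walks of length $N$.

A walk in $G$ is determined by its start, its end and the number of times it uses the extra edge. Its length is the difference in depth plus $\tau-s$ times that number. Hence the two walks have different ends.

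Only one walk of length $N$ stays on the trajectory, and a walk that leaves cannot return. So at least one of the two ends is off the trajectory. Choose such an end of greatest depth. It occurs once in its own walk and does not occur in the other. The cost difference depends on this vertex only through $E$, so it is a nonzero polynomial. By (B), the two costs differ.

Thus $x_0,\dots,x_{\tau-1}$ are regular. The trajectory is therefore nominal and visits no other states.

*Case 2: there is no repetition.* The vertex $x_t$ has depth $t$. By (A), for large $t$ the part of $G$ reachable from $x_t$ is a subtree. Suppose such an $x_t$ is not regular. Either a state test vanishes, or two plans with distinct ends at depth $t+N$ have equal costs. In both cases a nonzero polynomial over $\mathbb K$ vanishes at vertices with depths in $[t,t+N]$. Infinitely many such $t$ would contradict (C). □

**Theorem 5.** Let the predictor be $B$-generic and let Assumption 2 hold. Let $X$ be an open set containing the closure of $\Phi(X)$, for example $\mathbb R^n$. Suppose that an equilibrium or periodic orbit $\mathcal A\subset X$ of the nominal loop is Lyapunov stable and attracts every nominal trajectory from $X$. Then (2) is ISS with respect to $\mathcal A$ on every compact $X_0\subset X$.

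**Proof.** The map $\Phi$ is bounded by (1). Enlarge $X_0$ to a compact subset of $X$ that contains the closure of $\Phi(X)$ and a neighborhood of $\mathcal A$. Limit trajectories from $X_0$ then remain in $X_0$.

By Lemma 5, each of them is eventually nominal and so converges to $\mathcal A$. The same lemma shows that the points of $\mathcal A$ are regular. Limit trajectories are therefore nominal while they are near $\mathcal A$, so $\mathcal A$ is Lyapunov stable for them as well.

Suppose limit trajectories from $X_0$ could avoid an open neighborhood of $\mathcal A$ for arbitrarily long times. A diagonal subsequence would give one that avoids it forever, which is impossible. Hence the convergence is uniform. Stability and uniform convergence give a $\mathcal{KL}$ bound, and Lemma 1 applies. □

**Remark 2.** Theorems 3–5 establish a positive tolerance $\mu_0$. They do not estimate it, nor do they show that a given learning error lies below it. They also do not guarantee exact satisfaction of hard constraints under disturbances.

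## 5 Examples

Let $n=m=1$, $z_1=(0,1)$ and $z_2=(2,1)$, so that the first cluster is $\{x\le1\}$. Finite sums of Gaussians of fixed width are $C^1$-dense on compact rectangles. We may therefore choose sites satisfying Assumption 1 and a nonempty open set $W$ of weights such that, on $[-2,2]\times[0,2]$,

$$f_1\approx x/2,\qquad f_2\approx u-(x-1)/2,$$

with errors below $0.1$ in values and first derivatives. We may also arrange that $W$ meets the hyperplane $f_2(1,1)=1$. Take $X=(-2,2)$. Both examples use the mechanism of [5, 6].

### 5.1 Exceptional weights exist

Let $u\equiv1$, and choose weights in $W$ with $f_2(1,1)=1$. Then $\Phi$ maps $(1,2)$ into $(0.4,1)$. On $[-2,1]$, it is a contraction into $[-1.1,0.6]$. The nominal loop is thus exponentially stable on $X$, with an equilibrium in $[-0.2,0.2]$.

However, for every small $\varepsilon>0$, the constant sequence $x_k=1+\varepsilon$ is a $1.6\varepsilon$-trajectory. So ISS fails, and "almost every" cannot be replaced by "every".

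### 5.2 A continuum of inputs

Take any weights in $W$, and let $N=1$. Let the controller maximize $y_1$ subject to $u\in[0,2]$ and $y_1\le1$.

For $x\in(1,2)$ we have $f_2(x,0)<1<f_2(x,2)$, so $\Phi(x)=1$. On $[-2,1]$, the map $\Phi(x)=\max_uf_1(x,u)$ is a contraction into $[-1.1,0.6]$. The nominal loop is again exponentially stable, and $X$ contains the closure of $\Phi(X)$.

Yet $x_k=1+\mu$ is a $\mu$-trajectory for every small $\mu>0$. Hence Theorem 5 fails on an open set of weights when the input ranges over an interval. An exact optimizer can aim at an interface, so a safeguard such as the tightening in [1, 2] is needed in that setting.

## 6 Conclusion

For clustered Gaussian predictors with enough generic sites, almost every choice of weights rules out stability without robustness in the two settings studied here. These are rational piecewise affine feedback, and economic MPC with rational polynomial data over finitely many rational laws. The partition is arbitrary, and neither contraction nor injectivity is required. The reason is that a prediction of any length satisfies at most $n$ independent algebraic conditions over $\mathbb K$.

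Two questions remain open. One is a quantitative lower bound on $\mu_0$ that holds with high probability. The other is whether the constrained training problem of [1] yields generic weights without any added perturbation.
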